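# Histogram Sort with Distributed Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Partition-based parallel sorting algorithms choose splitters so that none of the $p$ processors receives more than $(1+\epsilon)N/p$ of the $N$ keys. Histogram sort with sampling (HSS), in its best known form, finds them in $O(\log^* p+\log(1/\epsilon))$ BSP supersteps, with $O(p\log(2/\epsilon))$ words of communication per processor. We give a randomized comparison-based algorithm in which each splitter has its own sample and its own coordinator. For fixed $\delta>0$, large $p$, and any $\epsilon\ge\max(p^{-2+\delta},p/N)$, it succeeds with high probability in $O(1)$ supersteps with $O(p)$ words per processor. No comparison-based algorithm can improve the exponent 2.

For the stronger *global* balance provided by HSS, and $p/N\le\epsilon<1$, we show that the comparison-based communication cost is $\Theta(p\log(2+1/(p\epsilon)))$. When $N\ge p^{2+\delta}$, we also determine the number of supersteps, up to constant factors, for every bandwidth $\Omega(p)$.

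## 1 Introduction

A parallel sort can move each key just once if a balanced partition of the keys is known beforehand. The cost of finding that partition depends on the number of processors $p$ and on the permitted imbalance $\epsilon$. We study this cost for comparison-based algorithms in the bulk synchronous parallel (BSP) model [14]. Throughout, $p$ is large and $p/N\le\epsilon<1$.

Harsh, Kale and Solomonik [6] introduced HSS, which alternates between sampling keys and computing their global ranks, a step called histogramming. Their main theorem gives an $\epsilon$-balanced partition after $O(\log(\log(p)/\epsilon))$ rounds of $O(p)$ communication each. Yang, Harsh and Solomonik [15] reduced this to $O(\log^*p+\log(1/\epsilon))$ rounds and $O(p\log(2/\epsilon))$ communication in total. In both bounds, each halving of $\epsilon$ costs a constant number of further rounds.

These algorithms broadcast one common sample, so every processor spends its bandwidth receiving the same keys. We instead send a different sample to each processor and make that processor responsible for one splitter. We call the method Histogram sort with distributed sampling (HSDS). One round of HSDS shrinks the search intervals by a power of $p$, unless a few processors own most of the keys in those intervals. Most of the paper concerns that obstacle.

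Our first result avoids the obstacle by aiming at randomly shifted target ranks. For fixed $\delta>0$ and $\epsilon\ge p^{-2+\delta}$, HSDS achieves $(1+\epsilon)$ load balance with high probability in **$O(1)$ supersteps and $O(p)$ communication** (Theorem 4.6). At $\epsilon=1/p$, for example, both costs are a factor $\Theta(\log p)$ below the bounds of [6, 15]. No comparison-based algorithm has these costs when $\epsilon\le p^{-2+o(1)}$ (Corollary 5.2).

Our second result concerns global balance, where splitter $i$ must have rank close to $iN/p$ and such shifts are not allowed. With $O(bp)$ words per processor per superstep, for an integer $b\ge2$, HSDS takes $O(R_b)$ supersteps with high probability, where

$$
R_b=1+\log^+\frac{\log p}{\log(b+p\epsilon)}+\frac{\log^+(1/(p\epsilon))}{\log b},
\qquad \log^+x=\max(0,\log x). \tag{1}
$$

For $b=2$ its total communication is $O(p(1+\log^+(1/(p\epsilon))))$ (Theorem 4.10). Among comparison-based algorithms this communication cost is optimal, and so is $R_b$ when $N\ge p^{2+\delta}$ (Theorem 5.1).

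These improvements are in the BSP costs by which [6] compares algorithms. HSDS samples more keys across the whole machine than HSS does, but it never collects them in one place.

## 2 Problem Statement

Processor $j$ holds a sorted list $A_j$ of $n=N/p$ keys. Keys are distinct, since ties can be broken by processor and position. In the analysis we identify each key with its global rank in $\{1,\dots,N\}$.

Every processor must learn input keys $S_1\le\dots\le S_{p-1}$, the *splitters*. Set $S_0=0$ and $S_p=N$. Processor $i$ is then assigned the keys in $(S_{i-1},S_i]$. Following [6], the partition is

- *locally $\epsilon$-balanced* if $S_i-S_{i-1}\le(1+\epsilon)n$ for all $i$;
- *globally $\epsilon$-balanced* if $|S_i-in|\le\epsilon n/2$ for all $i$.

Global balance implies local balance. Conversely, local $\epsilon$-balance gives $-(p-i)\epsilon n\le S_i-in\le i\epsilon n$, and hence global $2p\epsilon$-balance. We assume $1/n\le\epsilon<1$. Global balance with $\epsilon=1/n$ is exact splitting.

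A BSP superstep consists of local computation followed by an exchange of messages. The *communication cost* is the sum, over supersteps, of the largest number of words any processor sends or receives. A word holds one key or $O(\log N)$ bits. As in [6], a processor may communicate with all others in one superstep. We exclude the initial local sort and the final data exchange.

An algorithm is *comparison-based* if processors can only copy, send and compare the keys they hold. All other data and decisions depend on the input only through the outcomes of comparisons.

Logarithms are to base 2. "With high probability" (w.h.p.) means with probability $1-\exp(-p^{\Omega(1)})$ on every input, and it covers both correctness and cost. The threshold on $p$ and this exponent may depend on $\delta$.

| Symbol | Meaning |
|---|---|
| $n,\ u,\ \tau$ | $N/p,\ \ n/p,\ \ p\epsilon$ |
| $r_j(y)$ | number of keys of $A_j$ that are at most $y$ |
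| $t_i$ | target rank of splitter $i$ |
| bracket of radius $m$ for $t$ | interval $J=(L,U]$ of keys with $t\in J\subseteq[t-m,t+m]$ |

*Table 1: Notation. An interval is represented by its endpoint keys, with a sentinel for $L=0$.*

A bracket of radius $m\ge1$ contains at most $3m$ keys. A bracket of radius less than 1 contains only its target.

## 3 Related work

### 3.1 Sample sort

Regular sampling [12] uses $O(p^2/\epsilon)$ sample keys, and random sampling [3] uses $O(p\log N/\epsilon^2)$. AMS-sort [2] sorts a sample in parallel and histograms part of it. These methods take $O(1)$ supersteps. Even with a parallel sort of the sample, their communication bounds exceed $O(p)$ once $\epsilon$ falls below about $p^{-1/2}$.

### 3.2 Histogram sort with sampling

The closest works are [6] and [15]. We take from them the framework of shrinking an interval around each splitter, and we use one HSS round as a subroutine. The paper [15] also proves a lower bound of $\Omega(\log^*p)$ rounds. That bound assumes that only $O(p)$ distinct keys are communicated per round in the whole machine, so it does not apply to HSDS. Our lower bounds restrict only the traffic of each processor.

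### 3.3 Selection and other techniques

Bracketing a target rank by two sample keys is due to Floyd and Rivest [4]. Unbiased rank estimates and random sampling offsets are standard in quantile summaries [1, 7]. Lemma 4.3 is a variant of selection by regular sampling [11, 13], and the use of random delays comes from packet routing [9]. Appendix A adapts the recursive two-party median argument of Kuhn, Locher and Wattenhofer [8]. Appendix B encodes a pointer-chasing problem, in the spirit of [10].

### 3.4 Parallel primitives

Goodrich [5] gives a deterministic comparison sort for $h$ items per processor. It uses $O(\log(hp)/\log(h+1))$ supersteps of $O(h)$ words each, and $O(h\log(hp))$ local work. After padding $h$ to at least $\sqrt p$, this is $O(1)$ supersteps and $O(h+\sqrt p)$ communication.

Broadcasting $q$ words, or summing vectors of length $q$, takes $O(1)$ supersteps and $O(q+\sqrt p)$ communication. To broadcast, use a two-level tree of degree $\lceil\sqrt p\rceil$, with a scatter and an all-gather at each level. To sum, reverse this pattern. The same bounds therefore hold for histogramming $q$ keys. The tree also computes segmented prefix sums with $O(\sqrt p)$ communication.

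If $n\le p$, sorting the whole input finds exact splitters in $O(1)$ supersteps with $O(p)$ communication. Section 4 therefore assumes $u\ge1$.

## 4 Histogram Sort with Distributed Sampling

We first analyze a single round, and then combine rounds in two ways, one for each kind of balance. We repeatedly use the following Chernoff bound. If $Z$ is a sum of independent variables with values in $[0,w]$, then

$$
P[Z\ge z]\le2^{-z/w}\qquad\text{for all } z\ge6E[Z]. \tag{2}
$$

### 4.1 HSDS with one round

#### 4.1.1 Sampling method

Fix an interval $J=(L,U]$ and a real *spacing* $\sigma>0$. Let $d=\lceil\sigma\rceil$. Processor $j$ draws an offset $o$ uniformly from $\{1,\dots,d\}$ and samples the keys in positions $o,o+d,o+2d,\dots$ of $A_j\cap J$. Its *summary* of $J$ is the nondecreasing function

$$
\hat r_j(y)=r_j(L)+d\cdot\#\{\text{sampled keys}\le y\},\qquad L\le y\le U.
$$

All offsets are independent. The restriction of a summary to $J'=(L',U']\subseteq J$ is described by $\hat r_j(L')$, the step $d$, and the sampled keys in $J'$. It occupies $O(1+|A_j\cap J'|/\sigma)$ words.

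**Lemma 4.1.** *For fixed $y\in[L,U]$, the error $\hat r_j(y)-r_j(y)$ has mean zero, absolute value less than $\sigma$, and variance at most $\sigma\min(\sigma,|A_j\cap J|)$.*

*Proof.* Let $k=(r_j(y)-r_j(L))\bmod d$. If $k=0$, the error is zero. Otherwise it is $d-k$ with probability $k/d$, and $-k$ with the remaining probability. Its mean is zero and its variance is $k(d-k)$. Both factors are at most $d-1<\sigma$, and $k\le|A_j\cap J|$. ∎

The sum $\hat r(y)=\sum_j\hat r_j(y)$ thus estimates the rank $y$. Suppose all spacings are at most $\sigma$ and the total variance is at most $V$. Bernstein's inequality gives

$$
P\big[|\hat r(y)-y|>m'/2\big]\le2\exp\Big(-\frac{m'^2}{8(V+\sigma m')}\Big). \tag{3}
$$

#### 4.1.2 Narrowing an interval

Let $\phi(z)$ be the least $y\in[L,U]$ with $\hat r(y)\ge z$, or $U$ if there is none. This is an endpoint or a sampled key, so it can be found from the summaries by comparisons.

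To *narrow $J$ to radius $m'$* around a target $t$, put $\mu=\lfloor m'/2\rfloor$ and take

$$
J'=\big(\phi(t-1-\mu),\ \phi(t+\mu)\big].
$$

We always have $J'\subseteq J$. Call $t-2-2\mu$, $t-1$ and $t+2\mu$ the *test points*.

**Lemma 4.2.** *Suppose $t\in J$, and $|\hat r(y)-y|\le m'/2$ at every test point in $[L,U]$. Then $J'$ is a bracket of radius $m'$ for $t$.*

*Proof.* Write $J'=(L',U']$. The errors are integers, so they are at most $\mu$ in absolute value. Hence $t-1-\mu\le\hat r(t-1)<t+\mu$, which gives $L'<t\le U'$.

If $t+2\mu\le U$, then $\hat r(t+2\mu)\ge t+\mu$, so $U'\le t+2\mu$. If $t-2-2\mu\ge L$, then $\hat r(t-2-2\mu)<t-1-\mu$, so $L'\ge t-1-2\mu$. When either point lies outside $[L,U]$, the corresponding bound follows from $J'\subseteq J$. ∎

The worst-case error bound already gives two procedures that never fail. In the next two lemmas, the targets and the input and output brackets are known to all processors.

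**Lemma 4.3.** *Each of the following takes $O(1)$ supersteps.*

*(a) Finding brackets of radius $n$ for any $p-1$ targets, with $O(p)$ communication.*

*(b) Replacing $q$ brackets of radius $m$ by brackets of radius $m/b$, for an integer $b\ge2$, with $O(bq+\sqrt p)$ communication.*

*Proof.* For (a), find the largest key and summarize $(0,N]$ with spacing $u/2$. Each processor samples $O(p)$ keys, and the total error is below $pu/2=n/2$. This one sample serves all targets.

For (b), there is nothing to do if $m<1$. Otherwise processor $j$ summarizes each bracket $J$ with spacing $|A_j\cap J|/(6b)$. If it has no key in $J$, it contributes only the exact count $r_j(L)$. Each processor samples $O(bq)$ keys. The total error in $J$ is at most $|J|/(6b)\le m/(2b)$.

In both cases, sum the counts $r_j(L)$, sort the samples in parallel by interval and key, and take segmented prefix sums of their weights $d$. This gives $\hat r$ at each sampled key and just before it. The holders of the new endpoints can therefore recognize and broadcast them. Lemma 4.2 gives correctness, and Section 3.4 gives the costs. ∎

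A *round of HSDS* exploits cancellation among the errors. Every processor sends its summary of bracket $J_i$ to processor $i$, the *coordinator* of splitter $i$. The coordinator narrows $J_i$ and announces the new endpoints. This is a histogram reduction with sample keys attached to the counts.

**Lemma 4.4.** *Fix $\gamma\in(0,1]$. Let $J_1,\dots,J_{p-1}$ be brackets of radius $m\ge1$ such that*

$$
\sum_i|A_j\cap J_i|=O(mp^{1-\gamma})\quad\text{for every }j. \tag{4}
$$

*Then one round, with two supersteps and $O(p)$ communication, yields brackets of radius $mp^{-\gamma/3}$ w.h.p.*

*Proof.* Use spacing $\sigma=mp^{-\gamma}$. By (4), each processor sends $O(p)$ words. Each coordinator receives $O(p+3m/\sigma)=O(p)$ words.

Lemma 4.1 gives $V\le3m\sigma$. For $m'=mp^{-\gamma/3}$, the bound (3) is at most $2\exp(-p^{\gamma/3}/32)$. Take a union bound over the $3(p-1)$ test points and apply Lemma 4.2. ∎

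### 4.2 HSDS with multiple rounds: Local balance

Condition (4) can fail at small radii, because two processors may own every key within distance $u$ of the ranks $in$. Local balance allows us to move the targets away from such regions. The displacement can build up gradually over many consecutive splitters.

Fix $\delta\in(0,1)$ and put

$$
\Delta=\max(1,\lfloor np^{-2+\delta}\rfloor),\qquad f=\lceil\Delta/2\rceil,\qquad \ell=\lceil p^{1-\delta/2}\rceil.
$$

Then $np^{-2+\delta}/2\le\Delta\le u$. The algorithm is as follows.

1. Divide the indices $1,\dots,p-1$ into consecutive runs with lengths between $\ell$ and $2\ell$.
2. For each run, draw an independent uniform $\theta\in\{1,\dots,\ell f\}$ and broadcast it. If index $i$ has position $k=0,1,\dots$ in the run, set $t_i=in+kf-\theta$.
3. Find brackets of radius $n$ by Lemma 4.3(a).
4. Perform rounds of Lemma 4.4 with $\gamma=\delta/3$, until the radius $np^{-k\delta/9}$ after $k$ rounds is at most $\Delta/2$ or less than 1.
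5. Output the right endpoints of the brackets.

For large $p$ we have $|t_i-in|\le2\ell f\le n/4$. Put $t_0=0$ and $t_p=N$. We claim that

$$
t_i-t_{i-1}\le n+f\qquad(1\le i\le p). \tag{5}
$$

Within a run this holds with equality. The displacement $t_i-in$ is negative at the start of a run, at least $(\ell-1)f-\ell f=-f$ at its end, and zero at $i=0$ and $i=p$. This covers the remaining cases.

**Lemma 4.5.** *For fixed $j$ and $m\in[1,n]$, with probability at least $1-2^{-p^{\delta/6}}$,*

$$
Z:=\sum_i|A_j\cap[t_i-m,t_i+m]|\le12mp^{1-\delta/3}.
$$

*Proof.* A key $y$ can be counted for index $i$ only if $|y-in|\le5n/4$, which holds for at most three indices. Each $t_i$ is uniform on $\ell f$ integers. Therefore

$$
E[Z]\le n\cdot3\cdot\frac{3m}{\ell f}\le36mp^{1-\delta/2}.
$$

Different runs contribute independently, and each contributes at most $2\ell\cdot3m\le w:=12mp^{1-\delta/2}$. Apply (2) with $z=wp^{\delta/6}$. ∎

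This gives our first main theorem.

**Theorem 4.6.** *Fix $\delta\in(0,1)$. For large enough $p$ and every $\epsilon\ge\max(p^{-2+\delta},p/N)$, HSDS finds a locally $\epsilon$-balanced partition w.h.p. in $O(1/\delta)$ supersteps with $O(p/\delta)$ communication.*

*Proof.* For large $p$ we have $\Delta/2\ge np^{-2}$, so step 4 has at most $\lceil18/\delta\rceil$ rounds. Their radii are fixed in advance. By a union bound, w.h.p. the inequality of Lemma 4.5 holds for every processor at each of these radii.

Fix such targets. Any brackets with these radii then satisfy (4), so all rounds succeed w.h.p. The output satisfies $t_i\le S_i\le t_i+\lfloor\Delta/2\rfloor$, and in particular it is increasing. By (5),

$$
S_i-S_{i-1}\le n+f+\lfloor\Delta/2\rfloor=n+\Delta\le(1+\epsilon)n. \qquad ∎
$$

### 4.3 HSDS with multiple rounds: Global balance

We now fix $t_i=in$. The main task is to find brackets of radius $Xu$, for a given $X\ge2$, with $O(p)$ communication in total. Define

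$$
x_0=p^{1/6},\qquad x_{s+1}=x_s^{7/8},\qquad K=\min\{s:x_s\le X\}.
$$

Then $K=O(1+\log^+(\log p/\log X))$. Stage $s$ will reduce the radius from $x_su$ to $x_{s+1}u$.

For $1\le k<K$ we have $x_{k-1}/x_k=x_k^{1/7}>2^{1/7}$. Hence, for fixed $a>0$ and every $s<K$,

$$
\sum_{k\le s}x_k^{-a}=O(x_s^{-a}). \tag{6}
$$

Consulting every processor at every stage would cost order $Kp$. We avoid this as follows. Only a few processors own many keys near the targets, so their initial summaries remain accurate enough. A processor that owns few such keys can afford to send a finer summary. One round of HSS tells each processor when to do so, and two refinements per processor suffice.

#### 4.3.1 Algorithm

1. **Initial brackets.** Apply Lemma 4.3(a), followed by 15 rounds of Lemma 4.4 with $\gamma=1/6$. Each key lies in at most three brackets and the radius is always at least $np^{-5/6}$, so (4) holds. W.h.p. we obtain disjoint brackets $J_i^0$ of radius $np^{-5/6}=x_0u$. If $K=0$, stop.

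2. **Schedule.** Sample each key of $\bigcup_iJ_i^0$ independently with probability $1/(x_0u)$, and histogram this sample. For $s<K$ define
$$
W_j^s=\frac1n\sum_i\big|A_j\cap J_i^0\cap[t_i-x_su,\,t_i+x_su]\big|.
$$
Processor $j$ counts the sampled keys that contribute to this sum and divides by $p^{5/6}$. This gives an unbiased estimate $\hat W_j^s$. It then announces
$$
a_j=\min\{s<K:\hat W_j^s\le x_s^{-1/2}\},\qquad
c_j=\min\{s<K:\hat W_j^s\le x_s^{-3/2}\},
$$
where $\min\emptyset=\infty$. Note that $a_j\le c_j$.

3. **Summaries.** The spacing of processor $j$ at stage $s$ is
$$
\sigma_j^s=\begin{cases}u,&s<a_j,\\ u\,x_{a_j}^{-1/2},&a_j\le s<c_j,\\ u\,x_{c_j}^{-3/2},&c_j\le s.\end{cases}
$$
For each $i$ and each of its at most three spacings, the processor draws an offset defining a summary of the initial bracket $J_i^0$.

4. **Stages $s=0,\dots,K-1$.** At stage 0, every processor sends its stage-0 summary of $J_i^0$ to coordinator $i$. At stage $s\ge1$, the coordinator sends the endpoints of $J_i^s$ only to processors with $s\in\{a_j,c_j\}$. They return their new summaries, restricted to $J_i^s$. At every stage, the coordinator uses the latest summary from each processor to narrow $J_i^s$ to radius $x_{s+1}u$. Call the result $J_i^{s+1}$.

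   All splitters execute stage 0 together. Coordinator $i$ then draws an independent uniform delay $\kappa_i\in\{1,\dots,K\}$, and executes stage $s\ge1$ in time slot $s+\kappa_i$. A slot consists of two supersteps.

5. **Repair.** Call $J_i^s$ *good* if it is a bracket of radius $x_su$ for $t_i$. For $s=K,K-1,\dots,0$, histogram the endpoints of $J_i^s$ for all splitters not yet settled, and settle those whose interval is good. If $s<K$, also reduce the newly settled brackets to radius $u$, using Lemma 4.3(b) with $b=\lceil x_s\rceil$.

#### 4.3.2 Analysis

We show in turn that the schedule is accurate, that stages seldom fail, and that the traffic is spread evenly over the slots. Condition on the success of step 1.

**Lemma 4.7.** *W.h.p., step 2 takes $O(1)$ supersteps and $O(p)$ communication, and the following hold for every $s<K$.*

*(i) At most $6x_s^{3/2}$ processors have $a_j>s$, and at most $6x_s^{5/2}$ have $c_j>s$.*

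*(ii) If $s=0$ or $s\in\{a_j,c_j\}$, then $nW_j^s/\sigma_j^s\le2p$.*

*Proof.* The expected sample size is at most $3p$, so (2) gives the cost.

The initial brackets are disjoint, so $W_j^s\le1$. The count defining $\hat W_j^s$ is thus binomial with mean at most $p^{5/6}$. By Bernstein's inequality, $|\hat W_j^s-W_j^s|\le p^{-1/4}/2$ for all $j$ and $s$, except with probability $\exp(-\Omega(p^{1/3}))$.

Every threshold in step 2 is at least $x_0^{-3/2}=p^{-1/4}$. So if the estimate exceeds a threshold, the true value exceeds half that threshold. Since $\sum_jW_j^s\le p\cdot3x_su/n=3x_s$, this proves (i).

Likewise, if the estimate is at most a threshold, the true value is at most twice that threshold. This proves (ii) for $s\in\{a_j,c_j\}$. In the remaining case, $s=0<a_j$, use $\sigma_j^0=u$ and $W_j^0\le1$. ∎

From now on, fix a schedule with these properties.

**Lemma 4.8.** *For each $s<K$, the interval $J_i^{s+1}$ fails to be good with probability $O(x_s^{-3})$. The sequences $(J_i^s)_s$ are independent for different $i$, and are independent of the delays.*

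*Proof.* The sequence for splitter $i$ depends only on the offsets drawn for $i$. This proves the independence claims.

The stage-$s$ estimator is a sum of independent summaries of the fixed interval $J_i^0$. Earlier stages affect which part of it is transmitted, but not its values. We may therefore apply (3) at its three fixed test points without conditioning on earlier stages.

By Lemmas 4.1 and 4.7(i), the contributions to its variance, in units of $u^2$, are as follows.

- Processors with $a_j>s$ contribute at most $6x_s^{3/2}$.
- Those with $a_j\le s<c_j$ have spacing at most $ux_s^{-1/2}$. They contribute at most $6x_s^{5/2}x_s^{-1}=6x_s^{3/2}$.
- Those with $c_j=0$ contribute at most $ux_0^{-3/2}|J_i^0|/u^2\le3x_0^{-1/2}$.
- For $1\le k\le s$, at most $6x_{k-1}^{5/2}=6x_k^{20/7}$ processors have $c_j=k$. Each contributes at most $x_k^{-3}$, for a total of $6x_k^{-1/7}$. By (6), the sum over $k$ is $O(1)$.

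Thus $V=O(x_s^{3/2}u^2)$, and all spacings are at most $u$. Take $m'=x_s^{7/8}u$ in (3). The probability of an error above $m'/2$ at some test point of stage $s$ is at most

$$
6\exp(-\Omega(x_s^{1/4}))=O(x_s^{-3}).
$$

If no such error occurs in stages $0,\dots,s$, then $J_i^{s+1}$ is good, by Lemma 4.2 and induction. Sum the error probabilities using (6). ∎

**Lemma 4.9.** *W.h.p., the algorithm finds brackets of radius $Xu$ in $O(K+1)$ supersteps with $O(p)$ communication in total.*

*Proof.* Every $J_i^0$ is good, so step 5 settles every splitter with radius at most $Xu$. There are fewer than $2K$ slots and $K+1$ repair iterations. It remains to bound the communication in steps 4 and 5.

*Coordinators.* Every spacing is at least $ux_0^{-3/2}$, and $|J_i^0|\le3x_0u$. Hence summaries of $J_i^0$ from any $k$ processors occupy $O(k+x_0^{5/2})=O(k+p^{5/12})$ words. At stage 0 this is $O(p)$. Later stages involve only processors with $c_j>0$, of which there are $O(p^{5/12})$. A coordinator thus handles $O(p^{5/12})$ words per slot.

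*Responding processors.* At stage 0, processor $j$ sends $O(p+nW_j^0/\sigma_j^0)=O(p)$ words. Now let $s\ge1$ belong to $\{a_j,c_j\}$.

When $J_i^s$ is good, the keys of $A_j\cap J_i^s$ are counted in the $i$th term of $nW_j^s$. The other case has probability $O(x_{s-1}^{-3})=O(x_s^{-3})$, and even then $J_i^s\subseteq J_i^0$. The expected traffic of processor $j$ for stage $s$, summed over all splitters, is therefore

$$
O\Big(p+\frac{nW_j^s}{\sigma_j^s}+x_s^{-3}\frac{n}{\sigma_j^s}\Big)=O(p).
$$

Here we used Lemma 4.7(ii) and $\sigma_j^s\ge ux_s^{-3/2}$.

Processor $j$ responds in at most two such stages. By the random delays, its expected traffic in any given slot is $O(p/K)$. That traffic is a sum of independent contributions, one per splitter, each of size $O(p^{5/12})$. Since $K=O(\log\log p)$, bound (2) shows that it is $O(p/K)$ w.h.p. for all processors and slots. All slots together cost $O(p)$.

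*Repair.* The iteration $s=K$ costs $O(p)$. A splitter reaches iteration $s<K$ only if $J_i^{s+1}$ is not good. Since $px_s^{-3}\ge\sqrt p$, Lemma 4.8 and (2) show that $O(px_s^{-3})$ splitters do so w.h.p. That iteration then costs $O(px_s^{-2}+\sqrt p)$. By (6), the total is $O(p)$. ∎

We can now state the second main theorem.

**Theorem 4.10.** *Let $p$ be large enough, $p/N\le\epsilon<1$, and $b\ge2$ an integer. W.h.p., HSDS finds a globally $\epsilon$-balanced partition in $O(R_b)$ supersteps, with $R_b$ as in (1). Each superstep uses $O(bp)$ words per processor, and the total communication is*

$$
O\Big(bp\Big(1+\frac{\log^+(1/(p\epsilon))}{\log b}\Big)\Big).
$$

*Proof.* Apply Lemma 4.9 with $X=b+\tau$. Then repeat Lemma 4.3(b) until the radius is at most $\epsilon n/2=\tau u/2$, and output the right endpoints. The number of repetitions is

$$
\lceil\log_b(2+2b/\tau)\rceil\le4+\frac{\log^+(1/\tau)}{\log b},
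$$

and each costs $O(bp)$. ∎

Taking $b=2$ and $\epsilon=p/N$ gives exact splitting w.h.p. in $O(\log\log p+\log^+(N/p^2))$ supersteps, with $O(p(1+\log^+(N/p^2)))$ communication.

## 5 Running times

### 5.1 Cost of partitioning

Table 2 compares the bounds. In both HSDS rows, local computation is within a factor $O(\log N)$ of the communication bound. Local ranks are found by binary search, and sample keys are read directly from the sorted lists. Each coordinator keeps its samples in a search tree that stores subtree weights.

| Algorithm | Balance | Communication | Supersteps |
|---|---|---|---|
| Regular sampling, sample sorted in parallel [5, 12] | local | $O(p/\epsilon)$ | $O(1)$ |
| Random sampling, sample sorted in parallel [3, 5] | local | $O(p+\log N/\epsilon^2)$ | $O(1)$ |
| HSS [6] | global | $O(p\log\frac{\log p}{\epsilon})$ | $O(\log\frac{\log p}{\epsilon})$ |
| Histogram Partitioning [15] | global | $O(p\log\frac2\epsilon)$ | $O(\log^*p+\log\frac1\epsilon)$ |
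| **HSDS**, $\epsilon\ge p^{-2+\delta}$ | local | $O(p)$ | $O(1)$ |
| **HSDS**, $b=2$ | global | $O(p\log(2+\frac1{p\epsilon}))$ | $O(R_2)$ |

*Table 2: BSP cost of finding the splitters, for $p/N\le\epsilon<1$ and fixed $\delta>0$.*

The quantity $R_2$ is constant for $\epsilon\ge p^{-1+\delta}$. It is $\Theta(\log\frac{\log p}{p\epsilon})$ for $\epsilon\le1/p$. Thus, within the bounds in which HSS reaches global imbalance $\epsilon$, HSDS reaches $\max(\epsilon/p,\,p/N)$.

### 5.2 Lower bounds

Our lower bounds charge only for transmitted keys, so all other communication is free. We state them for worst-case cost. They also apply to costs that hold w.h.p., because an algorithm can be stopped when it exceeds its budget.

**Theorem 5.1.** *Let $p/N\le\epsilon<1$. Consider a randomized comparison-based algorithm that finds a globally $\epsilon$-balanced partition with probability at least $1/2$ on every input.*

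*(a) Its communication cost is $\Omega(p(1+\log^+(1/(p\epsilon))))$, however many supersteps it uses.*

*(b) Suppose $N\ge p^{2+\delta}$ for a fixed $\delta\in(0,1)$. Suppose also that no processor sends or receives more than $bp$ keys per superstep, where $b\ge2$ is an integer. Then the algorithm takes $\Omega(R_b)$ supersteps, with a constant depending only on $\delta$.*

*Proof.* Let $C$ be the communication cost and $T$ the number of supersteps. Correct splitters are $p-1$ distinct keys, so some processor initially owns none of them. It must receive them all. Hence $C\ge p-1$ and $T\ge1$.

Lemma A.1 gives $p\log^+(1/\tau)=O(C+p)$, which proves (a). Under the hypotheses of (b), the same lemma bounds the last term of (1) by $O(T+1)$. Lemma B.2 does so for the middle term. ∎

**Corollary 5.2.** *Consider comparison-based algorithms that find a locally $\epsilon$-balanced partition with probability at least $1/2$, where $\epsilon\ge p/N$ and $p\to\infty$.*

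*(a) If $\epsilon\le p^{-2+o(1)}$, then $O(1)$ supersteps do not suffice, even with $p^{1+o(1)}$ keys per processor per superstep.*

*(b) If $\epsilon\le p^{-2-\delta}$ for a fixed $\delta>0$, then the optimal communication cost is $\Theta(p\log(1/\epsilon))$.*

*Proof.* Such an algorithm achieves global imbalance $2p\epsilon$. Also, $N\ge p/\epsilon\ge p^{5/2}$ for large $p$. So Theorem 5.1 applies with $2p^2\epsilon$ in place of $p\epsilon$.

In (a), the middle term of (1) tends to infinity. In (b), $\log(1/(2p^2\epsilon))=\Omega(\log(1/\epsilon))$, and Theorem 4.10 supplies the upper bound. ∎

## 6 Conclusion

Giving each splitter its own sample removes the dependence on $\epsilon$ over a polynomial range. For comparison-based algorithms on sufficiently large inputs, $O(1)$ supersteps and $O(p)$ communication suffice for local imbalance $p^{-c}$ exactly when $c<2$. They suffice for global imbalance $p^{-c}$ exactly when $c<1$.

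The precise cost of local balance in the window $\epsilon=p^{-2\pm o(1)}$ remains open. Our results are asymptotic, and we have not implemented HSDS or optimized its constants.

## A Two-Processor Instances: Analysis

Each appendix defines a distribution on inputs. By averaging, we may fix the algorithm's random choices so that it is deterministic and still succeeds with probability at least $1/2$ on that distribution. We refer to a key by its owner and its position in the owner's list.

**Lemma A.1.** *Let $H=\lfloor\log(1/(2\tau))\rfloor$. An algorithm as in Theorem 5.1 with communication cost $C$ satisfies*

$$
H/2\le3+6C/(p-1).
$$

*If it takes $T$ supersteps and each processor sends at most $bp$ keys per superstep, then also*

$$
H/2\le3+3T\log(1+4b).
$$

*Proof.* Assume $H\ge1$. Let $\beta=\lfloor\epsilon n/2\rfloor+1\le2\epsilon n$, so that $2^H\beta\le u$.

*The input.* Zone $i$ consists of the ranks $(in-2^H\beta,\ in+2^H\beta]$. The zones are disjoint. Processors 1 and 2 each own half of every zone, which is at most $n$ keys each. Assign all other ranks in a fixed way so that every processor has $n$ keys.

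The two lists are interleaved in each zone using $H$ independent fair bits. Initially all keys and ranks of the zone are *live*. On bit 0, the lower half of processor 1's live keys takes the lowest live ranks, and the upper half of processor 2's live keys takes the highest. On bit 1, the two processors exchange roles. The assigned keys and ranks become *dead*.

After $H$ steps, give the remaining $2\beta$ keys the remaining ranks, with processor 1's keys first. These ranks are $(in-\beta,in+\beta]$, and they include every acceptable value of $S_i$.

*Revealing bits.* In a given superstep, let $z_i$ be the number of keys of zone $i$ sent by their owners. Reveal further bits of that zone, in order, until all these keys are dead or no bits remain.

A dead key has a known rank outside the live range. Any comparison between keys with different owners involves a key that has been sent. Therefore the revealed bits determine every comparison available to any processor, and so they determine the next superstep's messages. The unrevealed bits remain independent and fair.

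Let $Y_i$ be the number of bits of zone $i$ revealed in this superstep. A live key survives each step with probability $1/2$. Conditionally on the past,

$$
E[Y_i]\le\sum_{k\ge0}\min(1,z_i2^{-k})\le3\log(1+z_i)\le3z_i.
$$

For $z_i\ge1$, the middle inequality holds because the sum is at most $\log z_i+3$, and $8z_i\le(1+z_i)^3$.

*Counting.* At the end, treat processor 1's output $S_i$ as one more sent key if it lies in zone $i$. This reveals at most three more bits per zone in expectation. A correct splitter survives all $H$ steps, so on success all $(p-1)H$ bits have been revealed. The expected total is thus at least $(p-1)H/2$.

Processors 1 and 2 send at most $2C$ keys altogether, which gives the first inequality. Under the bandwidth limit, $\sum_iz_i\le2bp\le4b(p-1)$ in each superstep. By concavity, a superstep then reveals at most $3(p-1)\log(1+4b)$ bits in expectation. This gives the second inequality. ∎

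## B Tree Instances: Analysis

Assume the hypotheses of Theorem 5.1(b). We hide each splitter at the end of a path in a tree. Learning one step of the path will require contact with a constant fraction of a group of processors.

### B.1 The input distribution

For an integer $H\ge1$, set $D=100H^2b$ and $g_H=M_H=4\lceil1+\tau\rceil D^H$. For $\ell=H-1,\dots,0$, set

$$
g_\ell=(D^3M_{\ell+1})^2,\qquad M_\ell=g_\ell+DM_{\ell+1}.
$$

All $g_\ell$ and $M_\ell$ are multiples of 4. Since $2D^6M_\ell\le(2D^6M_{\ell+1})^2$, there is an absolute constant $c$ such that

$$
\log M_0\le2^H\log(2D^6M_H)\le c\,4^H\log(b+\tau).
$$

Choose

$$
H=\Big\lfloor\frac12\log\frac{\delta\log p}{c\log(b+\tau)}\Big\rfloor. \tag{7}
$$

We will show that $H$ supersteps are necessary, so we may assume $H\ge1$. Then $D^H\le M_0\le p^\delta\le\min(p,u)$.

Put $\beta=\lfloor u/D^H\rfloor\ge u/(2D^H)$. A *block* consists of $\beta$ keys with consecutive ranks and the same owner. Choose disjoint processor groups $G_0,\dots,G_H$ with $|G_\ell|=g_\ell$. This is possible because $\sum_\ell g_\ell\le M_0\le p$.

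For each splitter $i$, take a complete $D$-ary tree of height $H$. A node at depth $\ell$ holds one block from each processor in $G_\ell$. Its subtree thus holds $M_\ell$ blocks, which occupy consecutive ranks as follows.

At a leaf, blocks appear in processor order. At an internal node, each block has a *side*, left or right. The left blocks come first, then the $D$ child subtrees in order, then the right blocks. Blocks on the same side appear in processor order.

Independently for each internal node at depth $\ell$, draw a uniform *pointer* $\pi\in\{1,\dots,D\}$. Choose the left blocks as a uniform subset of size

$$
\lambda=\frac{g_\ell}2+\frac{(D+1-2\pi)M_{\ell+1}}2.
$$

This makes the center of the node's rank range coincide with the center of the range of child $\pi$.

Give tree $i$ the ranks $(in-M_0\beta/2,\ in+M_0\beta/2]$. These ranges are disjoint because $M_0\beta\le pu=n$. Each processor has at most $(p-1)D^H\beta\le n$ keys in the trees. Fill the lists with the remaining ranks in a fixed way.

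Following the pointers from the root gives a path $v_0,\dots,v_H$. The leaf $v_H$ is centered at $in$, and each half of it has $M_H\beta/2\ge(1+\tau)u\ge1+\epsilon n$ keys. Every acceptable splitter $S_i$ therefore lies in $v_H$.

### B.2 What communication reveals

All blocks of one processor lie at the same depth, so their order is fixed. A key's owner and local position thus identify its node.

The outcome of a comparison is fixed unless the node $v$ of one key is internal and is an ancestor of, or equal to, the node of the other. In that case the outcome is determined by the sides of whichever of the two blocks belong to $v$.

When a key $y$ in a tree is sent to processor $j$, we *expose* the sides of two blocks:

- the block containing $y$, if its node is internal;
- processor $j$'s block at an internal node on the path from the root to $y$'s node, inclusive, if there is one.

The exposed sides determine every comparison available to any processor. A forwarded key already had its block exposed when it left its owner. So a processor's blocks are newly exposed only when it sends or receives keys, and at most $2bp$ of them are exposed per superstep.

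Call an internal node at depth $\ell$ *exhausted* once more than $g_\ell/4$ of its blocks are exposed. In $H$ supersteps, at most $2Hbp\,g_\ell$ blocks at depth $\ell$ are exposed. Hence, over all trees,

$$
\text{at most }8Hbp\text{ nodes at any one depth are exhausted.} \tag{8}
$$

The *tape* of an internal node lists the sides of its blocks in order of exposure. Ties are broken by processor order, and blocks never exposed are appended in that order.

The input can be reconstructed from the tapes by simulating the algorithm. For fixed pointers, the map from inputs to tapes is therefore a bijection onto the collections of strings with the prescribed numbers of left entries. Consequently the pairs (pointer, tape) are independent across nodes. Given its pointer, each tape is uniform among the strings with $\lambda$ left entries.

The first quarter of a tape is its *prefix*. Let $P_\pi$ be the distribution of the prefix given pointer $\pi$.

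**Lemma B.1.** *There are distributions $Q,Q_1,\dots,Q_D$ such that $P_\pi=(1-1/D)Q+(1/D)Q_\pi$ for every $\pi$.*

*Proof.* Write $g=g_\ell$ and $\eta=DM_{\ell+1}/2$, so that $|\lambda-g/2|\le\eta$. Let $P_0$ be the prefix distribution for exactly $g/2$ left entries.

After any history of fewer than $g/4$ entries, the probability $\alpha_0$ of "left" under $P_0$ lies in $[1/3,2/3]$. The corresponding probability $\alpha$ under $P_\pi$ differs from it by at most $4\eta/(3g)$. The Kullback–Leibler divergence of one entry, in nats, is thus at most

$$
\frac{(\alpha-\alpha_0)^2}{\alpha_0(1-\alpha_0)}\le\frac{8\eta^2}{g^2}.
$$

By the chain rule, the divergence of $P_\pi$ from $P_0$ is at most $2\eta^2/g$. By Pinsker's inequality, their total variation distance is at most $\eta/\sqrt g=1/(2D^2)$. Therefore

$$
\sum_z\min_{1\le\pi\le D}P_\pi(z)\ge1-\sum_{\pi=1}^D\sum_z\max\big(0,P_0(z)-P_\pi(z)\big)\ge1-\frac1D.
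$$

Take $Q$ proportional to this pointwise minimum. Then $P_\pi-(1-1/D)Q$ is nonnegative and has mass $1/D$, which defines $Q_\pi$. ∎

### B.3 Following the path

**Lemma B.2.** *Under the hypotheses of Theorem 5.1(b), the algorithm takes at least $H$ supersteps, with $H$ as in (7).*

*Proof.* Suppose it takes fewer, and pad it to exactly $H-1$ supersteps.

By Lemma B.1, we can generate the pointers and tapes as follows. Mark each internal node *leaky* with probability $1/D$, independently of all other marks and of the pointers. Draw its prefix from $Q_\pi$ if it is leaky, and from $Q$ otherwise. Then draw the rest of its tape conditionally on the pointer and the prefix.

Consider an observer who knows all marks and all prefixes. Time $t$ means the end of superstep $t$, and time 0 is the start. An internal node is *open* at time $t$ if it is leaky, exhausted, or one of $v_0,\dots,v_{t-1}$ in its tree. Otherwise it is *closed*. The observer also learns the pointer and the full tape of each open node.

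At time $t$ the observer knows $v_t$ in every tree, as well as every exposed side. It therefore knows the next superstep's messages and which nodes will be open at time $t+1$. So nodes are opened only on the basis of information already revealed. Since nodes are independent, and a non-leaky prefix is independent of its pointer, the pointer of every closed node is uniform given the observer's knowledge.

Fix tree $i$. If $S_i$ is correct, then one of the following events occurs. To see this, consider the first $\ell<H$, if any, for which $v_\ell$ is open at time $\ell$.

1. One of $v_0,\dots,v_{H-1}$ is leaky. This has probability at most $H/D$.

2. For some $1\le\ell<H$, node $v_{\ell-1}$ is closed at time $\ell-1$, and $v_\ell$ is exhausted at time $\ell$. Let $X_{i,\ell}$ count the depth-$\ell$ nodes of tree $i$ that are exhausted at time $\ell$. The observer knows these nodes at time $\ell-1$, when $v_\ell$ is still a uniform child of $v_{\ell-1}$. For each $\ell$, the probability is thus at most $E[X_{i,\ell}]/D$.

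3. Node $v_{H-1}$ is closed at time $H-1$, and the output lies in $v_H$. The observer knows the output at that time, so this has probability at most $1/D$.

By (8), $\sum_iX_{i,\ell}\le8Hbp\le16Hb(p-1)$ for each $\ell$. Averaging over $i$, some splitter is correct with probability at most

$$
\frac{H+16H^2b+1}{D}\le\frac{17H^2b}{100H^2b}<\frac12.
$$

This contradicts the assumed success probability. ∎
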